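# Counting Who Benefits: Margin Complements and the Minimax Rate for the Distribution of Scores & Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions are often made by comparing a risk score or a conditional treatment effect with a threshold, and the share of the population selected by such a rule is a basic measure of its impact. Munch and Gerds (2026) asked how accurately this share can be estimated. They conjectured the minimax rate $n^{-1/3}$ for models in which the distribution function of the effect is differentiable. We determine the minimax exponent when the effect is $s$-Hölder in $d$ covariates and its distribution function is $\beta$-Hölder near the threshold, for all $s>0$, $d\ge1$ and $\beta\ge1$. The covariate density and propensity score may be known or sufficiently smooth. Our smoothing step resembles the decomposition of a decision into a score and a margin complement, due to Plecko and Bareinboim (2024). With a bounded derivative, the exponent is $s/(2s+d)$, so the conjecture holds only when $s=d$. With more smoothness, the rate is governed by an integer, the order of the hardest term in a Taylor expansion. For $1<\beta\le2$ every integer occurs, and the rate has infinitely many phase transitions. In each of these phases our bounds match up to constants.

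## 1 Introduction

Lenders, courts and hospitals commonly act on individuals whose predicted risk, or predicted benefit from treatment, exceeds a threshold. Before such a rule is adopted, one wants to know how many people it would select. This number determines the cost of a program, and its difference between demographic groups measures the disparity the rule creates.

Let $S(X)$ be the true score or the conditional average treatment effect (CATE). One may want to estimate (i) the mean of $S(X)$, (ii) the function $S$, or (iii) the share $\mathbb P(S(X)\ge t)$. The third task is the least understood. Bonvini et al. [2] suggested that it might admit more precise estimates than the second. Munch and Gerds [13] showed that the share is not pathwise differentiable and left its minimax rate open. Writing $\gamma$ for the distribution function of the CATE, they state: "In models where the sublevel function $\gamma$ is differentiable, we conjecture that the minimax rate of convergence is of the order $n^{-1/3}$".

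This question is related to an idea from fair machine learning. To explain how thresholding amplifies bias, Plecko and Bareinboim [14] split a decision into the score $S$ and the *margin complement* $M=\mathbb 1(S\ge t)-S$. An example modelled on theirs shows why this matters for estimation.

**Example 1 (Eligibility for a Program).** A program admits people whose risk is at least $1/2$. The population consists of many small strata. In one scenario, every stratum has risk $0.49$. In another, a random half have risk $0.51$ and the rest have risk $0.47$. The eligible share is
$$
\mathbb P(S\ge \tfrac12)=\underbrace{\mathbb E[S]}_{\text{Term I}}+\underbrace{\mathbb E[M]}_{\text{Term II}} .
$$
Term I is the outcome rate, which is $0.49$ in both scenarios. Term II changes from $-0.49$ to $0.01$. The share thus moves from $0$ to $1/2$, yet data with one observation per stratum can hardly tell the scenarios apart.

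The scores in this example have atoms. We measure how much of the difficulty remains when their distribution is smooth. Our contributions are as follows.

1. We introduce a soft version of the margin complement (Def. 2) and determine the minimax exponent for all $s,d,\beta$ (Thm. 1). This refutes the $n^{-1/3}$ conjecture (Cor. 1) and reveals infinitely many phases (Cor. 2).
2. We construct an estimator that attains the rate (Alg. 1, Thm. 2).
3. We construct indistinguishable populations whose scores have smooth distributions and equal low-order moments, but different margin complements (Thm. 3).
4. We extend the result to unknown nuisance functions and to uniform estimation of the distribution function (Prop. 2).

The closest rate results are those of Chen and Gao [4] and Chen, Chen and Gao [5]. They obtain $n^{-s/(2s+1)}$ for the share when $S$ is sufficiently smooth and its gradient does not vanish on $\{S=t\}$. Qiao [15] treats surface integrals under similar conditions. The question of [13] restricts the distribution of $S(X)$ instead, so we assume nothing about the geometry of $\{S=t\}$, and $S$ need not be differentiable.

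Several of our tools are established. Kernel smoothing of the CATE distribution is due to Levy and van der Laan [12]. Higher-order bias correction and truncation across resolutions come from [1, 7, 16], and sample-split Taylor estimators appear in [8, 6]. Lower bounds by moment matching go back to [11, 3], Chebyshev nodes are used for this purpose in [9], and the reduction to testing is Le Cam's [10]. What is new here is the rate, the estimator that attains it, and a moment-matching construction that keeps both $S$ and its distribution function smooth for every draw from the priors.

### 1.1 Preliminaries

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has density $f$. Put
$$
S(x)=\mathbb E[Y\mid X=x],\qquad F(u)=\mathbb P(S(X)\le u),\qquad \theta=\mathbb P(S(X)\ge t).
$$
This setting includes treatment effects. Given an unconfounded binary treatment $A$, a bounded outcome $O$, and a propensity score $\pi$ bounded away from $0$ and $1$, take
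$$Y=O\Big(\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}\Big).$$
Then $S$ is the CATE and $F$ is the sublevel function of [13].

The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. In particular, $C^1$ means Lipschitz.

**Definition 1 (Smooth Distribution Model).** Fix $s>0$, $\beta\ge1$, $t\in(0,1)$ and $L>1$, and let $J=[t-1/L,t+1/L]$. The model consists of all laws with
$$
1/L\le f\le L,\qquad |Y|\le L,\qquad \|S\|_{C^s}\le L,\qquad \|F\|_{C^\beta(J)}\le L .
$$
Its minimax risk is $\mathcal R_n=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|$.

The conjecture in [13] is stated informally, and Def. 1 is our formalization of it. Until Sec. 5, the estimator is given $f$ and, for treatment effects, $\pi$. In this model $\theta=1-F(t)$, and
$$
\mathbb P(|S(X)-t|\le u)\le Cu\quad\text{for all }u>0. \tag{1}
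$$
Constants never depend on $n$ or on the law in the model, and $n$ is taken to be large. We write $D=d/s$.

## 2 Soft Margin Complements

The decomposition in [14] leaves a score whose mean is easy to estimate and a remainder that may be large. Smoothing the threshold gives a similar decomposition, with a tuning parameter that trades one against the other.

**Definition 2 (Soft Margin Complement).** Fix a smooth function $\Phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int u^k\Phi'(u)\,du=0$ for integers $1\le k<\beta$. For $b>0$, the soft score and its margin complement are
$$
\varphi_b(S)=\Phi\big((S-t)/b\big),\qquad M_b=\mathbb 1(S\ge t)-\varphi_b(S).
$$

**Proposition 1 (Decomposition of the Share).** *For $b<1/L$,*
$$\theta=\mathbb E[\varphi_b(S)]+\mathbb E[M_b],\qquad |\mathbb E[M_b]|\le Cb^\beta.$$

For accuracy $\varepsilon$, we may therefore discard the margin complement at width $b=\varepsilon^{1/\beta}$. The term of order $p$ in a Taylor expansion of the soft score will then cost $\varepsilon^{-E_p}$ observations, where
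$$
E_p=\frac1\beta\left[2+\frac{2\beta-1}{p}+D\Big(1-\frac1p\Big)\Big(1+\frac{\beta-1}{p}\Big)\right]. \tag{2}
$$
Note that $E_1=2+1/\beta$ and $E_p\to E_\infty:=(2+D)/\beta$. Thresholding an estimate of $S$ directly costs $\varepsilon^{-(2+D)}$ observations. Our main result says that the better of these two methods is optimal.

**Theorem 1 (Minimax Rate).** *Let $L\ge L_0(s,d,\beta,t)$, and set*
$$
E=\min\Big\{2+D,\ \sup_{p\in\{1,2,\dots\}}E_p\Big\}.
$$
*Then $\mathcal R_n=n^{-1/E+o(1)}$. If $D\le1$ or $(2-\beta)D<2\beta-1$, and in particular whenever $\beta\ge2$, then*
$$\mathcal R_n\asymp n^{-1/E}.$$
*The lower bounds hold with $X$ uniform and $F$ infinitely differentiable on $J$. They hold both for binary regression and for a balanced randomized trial with a binary outcome.*

**Corollary 1 (The Cube-Root Conjecture).**

- *(a) In the model with $\beta=1$ and $F$ differentiable on $J$, the minimax risk is $n^{-s/(2s+d)+o(1)}$. It is of order $n^{-1/3}$ if and only if $s=d$.*
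- *(b) For every $\beta$, the risk is polynomially larger than $n^{-1/3}$ once $d\ge8s$.*
- *(c) The share can be estimated polynomially faster than the regression rate $n^{-s/(2s+d)}$ if and only if $\beta>1$ and $\beta d>s$.*

Part (c) identifies when the gain suggested in [2] is available. The next result describes which order governs the rate.

**Corollary 2 (Infinitely Many Phases).** *Let $\beta>1$. Put $D_0=1/\beta$ and, for $p\ge1$,*
$$
D_p=\frac{2\beta-1}{2-\beta+(\beta-1)\big(\frac1p+\frac1{p+1}\big)},
$$
*with $D_p=\infty$ if the denominator is not positive. Then*
$$
E=\begin{cases}2+D & \text{if } D\le D_0,\\ E_p & \text{if } D_{p-1}\le D\le D_p,\\ E_\infty & \text{if } (2-\beta)D\ge2\beta-1.\end{cases}
$$
*For $1<\beta\le2$, every $p$ governs the rate on an interval of positive length.*

**Example 1 (continued).** Suppose the risk is Lipschitz in $d$ covariates and has a Lipschitz density near the threshold, so that $s=1$ and $\beta=2$. Then $\mathcal R_n\asymp n^{-1/E}$ with the following values.

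| $d$ | 1 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Governing order $p$ | 1 | 2 | 3 | 4 | 5 |
| Minimax exponent $1/E$ | $2/5$ | $8/23$ | $18/59$ | $16/67$ | $50/257$ |
| Regression exponent | $1/3$ | $1/5$ | $1/6$ | $1/8$ | $1/10$ |

## 3 Estimation of the Soft Score

Split the data into a fixed number of folds with independent Poisson$(m)$ sizes, where the means add up to $n/2$. If the sizes add up to more than $n$, output $0$. This event has exponentially small probability, so we may treat the folds as independent Poisson samples.

For a dyadic length $\ell$, let $\Pi_\ell(x,x')$ be the kernel of the Lebesgue $L_2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $\ell$. Fold $i$ gives the estimate
$$
\hat S^i_\ell(x)=\frac1m\sum_{k\in\text{fold }i}\Pi_\ell(x,X_k)\frac{Y_k}{f(X_k)}.
$$

Suppose that $E'$ satisfies
$$
E'\ge\sup_pE_p,\qquad E_\infty<E'<2+D. \tag{3}
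$$
Set $\varepsilon=n^{-1/E'}$ and $b=\varepsilon^{1/\beta}$. Take a dyadic $\rho\asymp(\log n/n)^{1/(2s+d)}$ and put $r=\rho^s$. By (3), there is $\eta\in(0,1/2)$ with
$$
\varepsilon\le r\le b\,n^{-\eta}. \tag{4}
$$
Let $K=\lceil1/\eta\rceil$ and $\kappa=\min(1/2,\eta/D)$. Let $\mathcal L$ be the set of dyadic $\ell\le\rho$ with $\ell^s\ge\varepsilon$.

For a tuple $(\ell_1,\dots,\ell_p)\in\mathcal L^p$, write $a_i=\ell_i^s$. Its *size* and *imbalance* are
$$
B=b\prod_{i=1}^p\frac{a_i}{b},\qquad Q=\frac{(a_1\cdots a_p)^{1/p}}{\min_ia_i}.
$$
The tuple is *retained* if $BQ^\kappa\ge\varepsilon$. The factor $Q^\kappa$ prevents a logarithmic loss.

**Algorithm 1 (Estimating the Share).**

1. Compute the pilot $T=\hat S^0_\rho$.
2. For $i=1,\dots,K$, form the increments $H^i_\rho=\hat S^i_\rho-T$ and $H^i_\ell=\hat S^i_\ell-\hat S^i_{2\ell}$ for $\ell\in\mathcal L\setminus\{\rho\}$.
3. On fold $K+1$, compute $\hat\theta_1=m^{-1}\sum_k\varphi_b'(T(X_k))\,(Y_k-T(X_k))$.
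4. For $p=2,\dots,K$, compute
$$
\hat\theta_p=\frac1{p!}\sum_{(\ell_1,\dots,\ell_p)\text{ retained}}\int\varphi_b^{(p)}(T)\prod_{i=1}^pH^i_{\ell_i}\;f\,dx .
$$
5. Return $\int\varphi_b(T)f\,dx+\sum_{p=1}^K\hat\theta_p$, clipped to $[0,1]$.

**Theorem 2 (Upper Bounds).**

- *(a) For $\ell\asymp n^{-1/(2s+d)}$, the plug-in estimator $\int\mathbb 1(\hat S^0_\ell\ge t)f\,dx$ has risk at most $Cn^{-1/(2+D)}$.*
- *(b) Under (3), Alg. 1 has risk at most $Cn^{-1/E'}$.*

## 4 Hidden Margin Complements

Each of the exponents $E_p$ is a real obstruction when $D>1$.

**Theorem 3 (Lower Bounds).** *There is $L_0(s,d,\beta,t)$ such that the following hold for $L\ge L_0$, already in the submodels described in Thm. 1.*

- *(a) $\mathcal R_n\ge c\,n^{-1/(2+\min(D,1/\beta))}$.*
- *(b) If $D>1$, then $\mathcal R_n\ge c_p\,n^{-1/E_p}$ for every integer $p\ge2$.*

Part (b) is a smooth version of Ex. 1. Its two scenarios have the same first $p-1$ moments of $S(X)$, so the entire difference in $\theta$ lies in the margin complement.

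The difficulty is that adding independent small bumps to $S$ can destroy the smoothness of $F$. We prevent this in three steps. The bump heights in a block of cells are a random permutation of a fixed list, which makes $F$ deterministic. Additional cells cancel the distortion of $F$ exactly in the first scenario. Finally, the blocks are staggered in height, so that the distortion in the second scenario averages to a smooth function.

## 5 Unknown Nuisances and Uniform Estimation

**Proposition 2 (Extensions).** *The conclusions of Thm. 1 remain valid in each of the following cases.*

- *(a) The functions $f$ and $\pi$ are unknown and have $C^\nu$ norm at most $L$, where $\nu/(2\nu+d)>1/E$.*
- *(b) The propensity $\pi$ is known, $f$ is unknown and only bounded as in Def. 1, and $D<E$.*

*Moreover, under the loss $\sup_{|u-t|\le1/(2L)}|\hat F(u)-F(u)|$, the minimax risk is $n^{-1/E+o(1)}$.*

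Since $E>2$, some finite $\nu$ always satisfies (a). The condition $D<E$ always holds when $\beta=1$. Thus Cor. 1(a) applies to randomized trials with an unknown, nonsmooth covariate density.

## 6 Conclusion

Smoothing the threshold, correcting higher-order bias and matching moments lead to the minimax exponent for the distribution of a score or treatment effect. A bounded derivative of the distribution function gives no polynomial gain over estimating the effect itself. Further smoothness gives gains that are governed by terms of arbitrarily high order.

Three questions remain open here. When $D>1$ and $(2-\beta)D\ge2\beta-1$, our bounds agree only up to a factor $n^{o(1)}$. We do not determine the rate for nuisance functions rougher than those in Prop. 2. Finally, our estimator requires $s$ and $\beta$ to be known.

# Technical Appendices

## A Proofs of the Upper Bounds

**Prop. 1 Proof.** We have $\varphi_b(S)=\int\Phi'(u)\mathbb 1(S\ge t+bu)\,du$. Since $F$ is continuous on $J$,
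$$
\mathbb E[M_b]=\int\Phi'(u)\,[F(t+bu)-F(t)]\,du .
$$
Expand $F$ at $t$. The polynomial terms integrate to zero, and the remainder is $O(b^\beta)$. ∎

**Thm. 2 Proof.** The kernel $\Pi_\ell$ is bounded by $C\ell^{-d}$, vanishes unless its arguments share a cube, and reproduces polynomials of degree less than $s$. The moment formulas for Poisson sums give
$$
\|\mathbb E\hat S^i_\ell-S\|_\infty\le C\ell^s,\qquad
|\mathrm{Cov}(\hat S^i_\ell(x),\hat S^i_\ell(x'))|\le\frac{C}{n\ell^d}\,\mathbb 1(\|x-x'\|_\infty\le\ell). \tag{5}
$$

*Part (a).* Put $r_0=n^{-1/(2+D)}$. By (5), the mean squared error of $\hat S^0_\ell(x)$ is at most $Cr_0^2$ for every $x$. By Markov's inequality, the risk is at most $\mathbb E\min\{1,Cr_0^2/(S(X)-t)^2\}$. Splitting into dyadic ranges of $|S-t|$ and using (1) bounds this by $Cr_0$.

*Part (b), Step 1: the pilot.* Apply Bernstein's inequality to the $O(\rho^{-d})$ local polynomial coefficients of $T$. Since $\sqrt{\log n/(n\rho^d)}\asymp r$, we get $\|T-S\|_\infty\le Cr$ with probability $1-O(1/n)$. Condition on such a pilot. By (1) and (4),
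$$
|\varphi_b^{(p)}(T)|\le Cb^{-p}\,\mathbb 1(|T-t|\le b)\quad(p\ge1),\qquad \mathbb P(|T(X)-t|\le b)\le Cb. \tag{6}
$$
Let $\delta^i_\ell$ be the conditional mean of $H^i_\ell$. By (5) and telescoping,
$$
\|\delta^i_\ell\|_\infty\le C\ell^s,\qquad \Big\|\sum_{\ell\in\mathcal L}\delta^i_\ell-(S-T)\Big\|_\infty\le C\varepsilon, \tag{7}
$$
$$
|\mathrm{Cov}(H^i_\ell(x),H^i_\ell(x'))|\le \frac{C}{n\ell^d}\,\mathbb 1(\|x-x'\|_\infty\le2\ell). \tag{8}
$$

*Step 2: the bias.* The margin complement contributes $O(b^\beta)=O(\varepsilon)$. Expanding $\varphi_b(S)$ about $T$ to order $K$ leaves a remainder of at most $C(r/b)^{K+1}\le C/n$. The statistic $\hat\theta_1$ is unbiased for the term of order one.

Let $p\ge2$. If all tuples were retained, then (6) and (7) would put the mean of $\hat\theta_p$ within $Cb^{1-p}r^{p-1}\varepsilon\le C\varepsilon$ of the Taylor term of order $p$. Each omitted tuple changes the mean by at most $CB$.

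Call $(\ell_i/\min_j\ell_j)_i=(2^{k_i})_i$ the *shape* of a tuple. Then $Q=2^{s\sum_ik_i/p}$ depends only on the shape, and
$$
\sum_{\text{shapes}}Q^{-q}<\infty\quad\text{for every }q>0. \tag{9}
$$
Within one shape, the sizes $B$ form a geometric sequence with ratio $2^{sp}$. The omitted tuples of that shape therefore have total size at most $C\varepsilon Q^{-\kappa}$. By (9), the bias is $O(\varepsilon)$.

*Step 3: the noise of one tuple.* By (6), $\mathrm{Var}(\hat\theta_1)\le C/(nb)\le C\varepsilon^2$, since $E'\ge E_1$.

Fix a retained tuple with $p\ge2$. Write each increment as its mean plus a centered part, and expand the product. The centered integral is a sum over the nonempty sets $I\subseteq\{1,\dots,p\}$ of centered factors. Let $V_I$ be the second moment of the term indexed by $I$.

Write $V_I$ as a double integral. The folds are independent, so the covariances multiply. By (6) and (8), the contributing pairs $(x,x')$ have measure at most $Cb\min_{i\in I}\ell_i^d$. Since $\ell_i^d=a_i^D$,
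$$
V_I\le C\,b^{1-2p}\,\min_{i\in I}a_i^D\,\prod_{i\in I}\frac1{na_i^D}\prod_{i\notin I}a_i^2 .
$$

Let $j=|I|$, let $\bar a$ be the geometric mean of $(a_i)_{i\in I}$, and put $B_I=b(\bar a/b)^j$. Set $a_*=b^{1+(\beta-1)/j}$, so that $(a_*/\bar a)^j=\varepsilon/B_I$. By (2) and (3),
$$
b^{1-2j}\,n^{-j}\,a_*^{-(j-1)D}=\varepsilon^2\,(n\varepsilon^{E_j})^{-j}\le\varepsilon^2 .
$$
Consequently,
$$
V_I\le C\varepsilon^2\Big(\frac{\varepsilon}{B_I}\Big)^{D(j-1)/j}\Big(\frac{\min_{i\in I}a_i}{\bar a}\Big)^{D}\prod_{i\notin I}\Big(\frac{a_i}{b}\Big)^2. \tag{10}
$$

*Step 4: summing the noise.* Suppose $I$ is a proper subset. Since all $a_i\le r\le b$, we have $B_I\ge B$, and hence $\varepsilon/B_I\le Q^\kappa\le n^\kappa$. The last product in (10) is at most $n^{-2\eta}$. Thus $V_I\le C\varepsilon^2n^{-\eta}$. There are $O(\log^Kn)$ tuples, so the square roots of these terms sum to $o(\varepsilon)$.

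Suppose $I=\{1,\dots,p\}$, and put $q=D(p-1)/(2p)\in(0,D/2)$. Since $\kappa\le1/2$, (10) gives
$$
\sqrt{V_I}\le C\varepsilon\Big(\frac{\varepsilon}{BQ^\kappa}\Big)^{q}Q^{-D/4}.
$$
Over the retained tuples of one shape, the bracket is at most $1$ and runs through a geometric sequence. Summing within each shape and then using (9) gives $O(\varepsilon)$. The triangle inequality in $L_2$ completes the proof. ∎

## B Proofs of the Lower Bounds

Throughout this appendix, $X$ is uniform. We construct uniformly bounded functions $R$ with threshold $0$, and let $Y$ be Bernoulli with mean $S=t+c_*R$. The constant $c_*>0$ keeps $S$ in $[t/2,(1+t)/2]$.

Call a family of functions $R$ *admissible* if their $C^s$ norms are bounded and their distribution functions are infinitely differentiable, with bounded $C^\beta$ norms, on a fixed interval around $0$. The bounds and the interval may depend only on $s,d,\beta$. An admissible family lies in the model once $L\ge L_0(s,d,\beta,t)$.

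The bounds transfer to trials. Draw $A$ by a fair coin and set $O=AY$. The resulting trial has CATE $S$ and can be simulated from the regression sample.

We use the standard interpolation inequality: for $0<\ell\le1$,
$$
\|\partial^kg\|_\infty\le a\ell^{-k}\ \text{ for }0\le k\le\lceil s\rceil\quad\Longrightarrow\quad\|g\|_{C^s}\le Ca\ell^{-s}. \tag{11}
$$

**A flat function with a smooth distribution.** Write $\sigma=x_1+\dots+x_d$. Choose $G\in C^\infty[0,d]$ with $G(\sigma)=\sigma^d$ on $[0,1/4]$ and $G(\sigma)=-(d-\sigma)^d$ on $[d-1/4,d]$. Require that its only zero in $(0,d)$ is a simple zero at $1/2$. Put $R_*(x)=G(\sigma)$.

The corner $\{\sigma^d\le u\}$ has volume $u/d!$, and the opposite corner is symmetric to it. Hence, for small $|u|$,
$$
\mathrm{vol}\{R_*\le u\}=\frac{u}{d!}+1-\frac{\sigma(u)^d}{d!},
$$
where $\sigma(u)$ is the smooth local inverse of $G$ at $1/2$. Fix $c_0\le4^{-d}/2$ such that this formula holds on $[-2c_0,2c_0]$. Then the functions $R_*-\zeta_0$ with $0\le\zeta_0\le c_0$ are admissible.

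**Thm. 3(a) Proof.** Let $\varepsilon$ be small and $h=\varepsilon^{\min(D,1/\beta)}\ge\varepsilon$. Fix $\psi_1\in C_c^\infty(-1,1)$ with $\psi_1(0)>0$ and $|\psi_1'|\le1/2$. Define
$$
R_0=R_*-2h,\qquad R_1=R_0+\varepsilon\,\psi_1(\sigma^d/h-2).
$$
By (11), $\|R_1-R_0\|_{C^s}\le C\varepsilon h^{-s/d}\le C$.

Let $\Psi(z)=z+(\varepsilon/h)\psi_1(z)$. In the corner, $\sigma^d$ has constant density $1/d!$. The two distribution functions therefore satisfy
$$
F_1(u)-F_0(u)=\frac h{d!}\big(\Psi^{-1}(u/h)-u/h\big).
$$
This difference is smooth, with $k$th derivative $O(\varepsilon h^{-k})$. Its $C^\beta$ norm is $O(\varepsilon h^{-\beta})=O(1)$, so both functions are admissible. Since $\Psi'\le3/2$, we also have $|F_1(0)-F_0(0)|\ge c\varepsilon$.

The Kullback–Leibler divergence between the two samples is at most $Cn\varepsilon^2h$. It is small when $\varepsilon$ is a small multiple of $n^{-1/(2+\min(D,1/\beta))}$. The two-point testing bound gives the claim. ∎

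For part (b), fix $p\ge2$, assume $D>1$, and let $h$ be small. Put
$$
a=\tfrac12h^{1+(\beta-1)/p},\qquad\ell=a^{1/s}.
$$
From now on constants may depend on $p$, except for those in the definition of admissibility.

**Lemma 1 (Staggered Cells).** *There are an admissible $R_0$, numbers $w\in[a,h]$, $\Delta$, $v$, an integer $\mu$, and a constant $\eta_0>0$ such that*
$$
v\asymp\ell^d,\qquad\mu v\asymp\Delta,\qquad\Delta/w\le h^{\eta_0}, \tag{12}
$$
*and the following holds. For each height $c\in\Delta\mathbb Z$ with $|c|\le4h$, there are $\mu$ blocks of $2p$ open cells each. All cells are disjoint. A cell at height $c$ has smooth coordinates $(y,z)\in(-1,1)^{d-1}\times(-1,1)$ in which*
$$
dx=v\,dy\,dz,\qquad R_0=c+wz .
$$
*The derivatives of order $k\ge1$ of these coordinates with respect to $x$ are $O(\ell^{-k})$.*

**Lemma 1 Proof.** *Case $s<1$.* Here $\ell/a=a^{1/s-1}$ is polynomially small. Put $\Delta=4p\ell$, and let $w$ be the least multiple of $\Delta$ that is at least $a$. Then $w\le2a\le h$.

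Define a continuous piecewise linear function $Z$ with knots in $\ell\mathbb Z$ by
$$
Z(k\Delta+i\ell)=k\Delta-(-1)^iw,\qquad k\in\mathbb Z,\quad0\le i<4p .
$$
Set $R_0(x)=Z(x_d-1/2)$. The slopes of $Z$ are at most $4a/\ell$ in absolute value, and $|Z(u)-u|\le4a$. Use the first bound when $|u-u'|\le\ell$ and the second otherwise. This gives $|Z(u)-Z(u')|\le9|u-u'|^s$ for $|u-u'|\le1$.

For fixed $i$, the ranges of the linear pieces are translates by $\Delta\mathbb Z$ of one interval, whose length $2w$ or $2w-\Delta$ is a multiple of $\Delta$. These pieces therefore contribute the constant density $\ell/\Delta$. Summing over $i$, we find that $R_0$ has density exactly $1$ on $[-1/4,1/4]$. Thus $R_0$ is admissible.

For each $k$, exactly $2p$ pieces rise from $k\Delta-w$ to $k\Delta+w$. Divide $[0,1]^{d-1}$ into $\mu=\lfloor1/\ell\rfloor^{d-1}$ equal cubes. The products of one cube with these $2p$ intervals form a block at height $k\Delta$. Affine coordinates on the cells have all the stated properties.

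*Case $s\ge1$.* Now $d\ge2$ and $a\le\ell$. Put
$$
w=\min(\ell,h),\qquad\zeta_0=c_0(w/\ell)^{d/(d-1)},\qquad\sigma_0=\zeta_0^{1/d},\qquad R_0=R_*-\zeta_0 .
$$
Then $R_0$ is admissible, $\sigma_0^{d-1}\asymp w/\ell$, and
$$
(\sigma_0/\ell)^{d-1}\asymp w/\ell^d\ge a^{1-D}\to\infty .
$$
Also $\zeta_0/h\to\infty$. This is immediate if $w=\ell$, and if $w=h$ then $\zeta_0/h\asymp\sigma_0/\ell$.

In the corner, use the coordinates $\zeta=\sigma^d$ and $\omega=(x_1,\dots,x_{d-1})/\sigma$. The point $\omega$ ranges over a fixed simplex, and $dx=d^{-1}\,d\omega\,d\zeta$. Pack into this simplex $N\asymp w/\ell^d$ families, each consisting of $2p$ cubes of side $\ell/\sigma_0$, with all cubes disjoint. Set $\Delta=2w/N$ and $\mu=1$.

The block at height $k\Delta$ consists of the cubes of family $k\bmod N$, each multiplied by the interval $\{|\zeta-\zeta_0-k\Delta|<w\}$. Blocks that use the same family have disjoint intervals, since $N\Delta=2w$. All cells lie in $\{\zeta_0/2\le\zeta\le2\zeta_0\}$.

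Obtain $(y,z)$ by rescaling $(\omega,\zeta)$ affinely on each cell. Then $v\asymp w(\ell/\sigma_0)^{d-1}\asymp\ell^d\asymp\Delta$ and $\Delta/w\le Ca^{D-1}$, which gives (12). The $k$th derivatives of $y$ are $O(\sigma_0^{1-k}/\ell)$, and those of $z$ are $O(\sigma_0^{d-k}/w)$. Both are $O(\ell^{-k})$. ∎

**Thm. 3(b) Proof.** *Step 1: the two priors.* Fix a nonzero smooth $\psi\ge0$ supported in $[-1/2,1/2]^d$. Fix $\chi\in C_c^\infty(-4,4)$ with $\chi(x)=x+3$ on $[-2,2]$. Let $\tau>0$ be a small constant depending on $p$, and put
$$\xi_c=\tau\,(a/w)\,\chi(c/h).$$

For small $|\xi|$, define increasing diffeomorphisms $\Psi_{\xi,y}$ and $\Psi^*_{\xi,y}$ of $\mathbb R$ by
$$
\Psi_{\xi,y}(z)=z+\xi\psi(y,z),\qquad(\Psi^*_{\xi,y})^{-1}(z)=2z-\Psi_{\xi,y}^{-1}(z). \tag{13}
$$
Both equal $z$ when $(y,z)\notin[-1/2,1/2]^d$. They are smooth in $(\xi,y,z)$ and equal $z$ at $\xi=0$. Hence their differences from $z$ are $O(|\xi|)$, together with all derivatives in $(y,z)$.

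Assign an angle $\alpha$ to each block, and write $U_i(\alpha)=\cos(\alpha+2\pi i/p)$. In a block at height $c$, for $i=1,\dots,p$, set
$$
R=\begin{cases}c+w\,\Psi_{\xi_cU_i(\alpha),\,y}(z)&\text{on cell }i\text{ (active)},\\[2pt] c+w\,\Psi^*_{\xi_cU_i(0),\,y}(z)&\text{on cell }p+i\text{ (compensating)}.\end{cases}
$$
Outside the cells, $R=R_0$. Under prior $j\in\{0,1\}$, the angles are independent and uniform on
$$\mathcal A_j=\{(2k+j)\pi/p:\ 0\le k<p\}.$$

Every trigonometric polynomial of degree less than $p$ has the same average over $\mathcal A_0$ and $\mathcal A_1$. Writing $U_i^j=U_i(j\pi/p)$, we obtain
$$
\sum_{i=1}^p\big[(U^1_i)^k-(U_i^0)^k\big]=\begin{cases}0&0\le k<p,\\-p\,2^{2-p}&k=p.\end{cases} \tag{14}
$$

The function $R-R_0$ is smooth, with $k$th derivatives $O(\tau a\ell^{-k})$. By (11), $\|R-R_0\|_{C^s}\le1$ for small $\tau$.

*Step 2: the distribution functions.* Under prior $j$, the list $(U_i(\alpha))_i$ is a permutation of $(U_i^j)_i$. The distribution function $F_j$ of $R$ therefore does not depend on the angles.

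Under prior $0$, (13) shows that the compensating cells cancel the change made by the active cells exactly. So $F_0$ is the distribution function of $R_0$. The compensating cells are the same under both priors, and hence
$$
F_1(u)-F_0(u)=\mu v\sum_{c\in\Delta\mathbb Z}\Gamma(u,c),
$$
where
$$
\Gamma(u,c)=\sum_{i=1}^p\int\Big[\Psi^{-1}_{\xi_cU_i^1,\,y}-\Psi^{-1}_{\xi_cU_i^0,\,y}\Big]\Big(\frac{u-c}w\Big)\,dy .
$$

The function $\Gamma$ is smooth and vanishes unless $|c|<4h$ and $|u-c|<w$. Since $a\le w\le h$, its derivatives of order $k$ are $O(w^{-k})$. By Poisson summation, for every fixed integer $q\ge2$,
$$
\Big|\Delta\sum_{c\in\Delta\mathbb Z}\partial_u^k\Gamma(u,c)-\int\partial_u^k\Gamma(u,c)\,dc\Big|
\le C\Delta^q\int|\partial_c^q\partial_u^k\Gamma|\,dc\le Cw^{1-k}(\Delta/w)^q. \tag{15}
$$
By (12), a large $q$ makes this $O(h^{\beta+1})$ for all $k\le\lceil\beta\rceil$.

*Step 3: smoothness and separation.* By its definition, $\Gamma(u,c)$ is the difference between $j=1$ and $j=0$ of
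$$
\sum_{i=1}^p\int_{(-1,1)^d}\mathbb 1\big(c+wz+\tau aU_i^j\chi(c/h)\psi(y,z)\le u\big)\,dy\,dz .
$$
For small $|\lambda|$, let $\Xi(\lambda,\cdot)$ be the inverse of $x\mapsto x+\lambda\chi(x)$. The function $\Xi(\lambda,x)-x$ is smooth, with bounded derivatives of every order. Put $\lambda=\tau(a/h)\psi(y,z)$ and integrate over $c$ first. This gives
$$
\int\Gamma(u,c)\,dc=h\int_{(-1,1)^d}\sum_{i=1}^p\Big[\Xi\Big(\lambda U_i^1,\frac{u-wz}h\Big)-\Xi\Big(\lambda U_i^0,\frac{u-wz}h\Big)\Big]dy\,dz. \tag{16}
$$

Expand in $\lambda$. By (14), all terms of degree less than $p$ cancel. The $k$th derivative of (16) in $u$ is thus
$$O\big(h^{1-k}(\tau a/h)^p\big)=O(\tau^ph^{\beta-k}).$$
Together with (11), (12) and (15), this gives $\|F_1-F_0\|_{C^\beta}\le1$ for small $\tau$ and $h$. Hence every draw from either prior is admissible, with bounds independent of $p$.

Now take $u=0$. The second argument of $\Xi$ in (16) is $x=-wz/h\in[-1,1]$. For such $x$ and small $|\lambda|$, linearity of $\chi$ gives
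$$\Xi(\lambda,x)=\frac{x+3}{1+\lambda}-3.$$
By (14), the integrand in (16) equals
$$
(x+3)\big[-p\,2^{2-p}(-\lambda)^p+O(\lambda^{p+1})\big].
$$
For small $\tau$, it has constant sign and absolute value at least a constant times $\lambda^p$. Using (12) and (15) again,
$$
|F_1(0)-F_0(0)|\gtrsim h(a/h)^p\asymp h^\beta. \tag{17}
$$

*Step 4: indistinguishability.* Give the statistician a Poisson sample of mean size $2n$. It contains at least $n$ observations except with exponentially small probability. Under either prior, the data in different blocks are independent. The data outside the active cells have the same law under both priors.

Fix a block. Let $\lambda_0$ be the intensity measure of $(X,Y)$ on its active cells when $R=R_0$. Its total mass is $|\lambda_0|\le Cn\ell^d$. With angle $\alpha$, the intensity is $(1+g_\alpha)\lambda_0$, where

- $g_\alpha$ is linear in $(\cos\alpha,\sin\alpha)$;
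- $|g_\alpha|\le Ca$;
- $\int g_\alpha\,d\lambda_0=0$, because the law of $X$ is unchanged.

If the observations in the active cells are $W_1,\dots,W_N$, the likelihood ratio is $\Lambda_\alpha=\prod_{k\le N}(1+g_\alpha(W_k))$. Let $\bar\Lambda_j$ be its average over $\mathcal A_j$.

Since $p\ge2$, the average of $g_\alpha$ over $\mathcal A_0$ is zero. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $\bar\Lambda_0\ge\vartheta^{-N}$, where $\vartheta=e^{C^2a^2}$. The $\chi^2$ divergence between the two mixtures on this block is therefore at most
$$\mathbb E_{\lambda_0}\big[\vartheta^N(\bar\Lambda_1-\bar\Lambda_0)^2\big].$$

The generating functional of a Poisson process gives
$$
\mathbb E_{\lambda_0}[\vartheta^N\Lambda_\alpha\Lambda_{\alpha'}]=e^{(\vartheta-1)|\lambda_0|}\sum_{k\ge0}\frac{\vartheta^k}{k!}\Big(\int g_\alpha g_{\alpha'}\,d\lambda_0\Big)^k .
$$
The $k$th term is a trigonometric polynomial of degree at most $k$ in $\alpha$. Taking the difference of the averages over $\mathcal A_1$ and $\mathcal A_0$, in both $\alpha$ and $\alpha'$, removes all terms with $k<p$. Both $(\vartheta-1)|\lambda_0|$ and $\int g_\alpha g_{\alpha'}\,d\lambda_0$ are $O(na^2\ell^d)$. So the divergence on one block is at most $C(na^2\ell^d)^p$, provided that $na^2\ell^d\le1$.

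By (12), there are $O(h/\ell^d)$ blocks. By (2),
$$
\frac h{\ell^d}\,(na^2\ell^d)^p=n^p\,h\,a^{2p+(p-1)D}\asymp\big(nh^{\beta E_p}\big)^p. \tag{18}
$$
Take $h$ to be a small constant multiple of $n^{-1/(\beta E_p)}$, so that (18) is small. Since $h/\ell^d\ge1$, the proviso holds. The quantity $1+\chi^2$ is multiplicative over independent blocks, so the two mixtures are within total variation distance $1/4$.

The share $\theta$ is constant under each prior. By (17), its two values differ by at least a constant times $h^\beta\asymp n^{-1/E_p}$. The two-point testing bound, applied to the mixtures, proves the claim. ∎

## C Proofs of the Main Theorem and Its Extensions

**Thm. 1 Proof.** Write $\beta E_p=q(1/p)$, where
$$
q(u)=2+D+\big[2\beta-1-(2-\beta)D\big]u-(\beta-1)Du^2 .
$$
The function $q$ is concave.

Suppose $D\le1$. Then $q'(1)=2\beta-1-\beta D\ge0$, so $\sup_pE_p=E_1$ and $E=2+\min(D,1/\beta)$. Thm. 3(a) gives the lower bound. If $D\le1/\beta$, Thm. 2(a) matches it. Otherwise $\beta>1$ and $E_\infty<E_1<2+D$, so Thm. 2(b) matches it with $E'=E_1$.

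Suppose $D>1$. For $u\in[0,1]$,
$$
q(u)\le2+(2\beta-1)u+\beta D(1-u)\le\beta+1+\beta D\le\beta(2+D),
$$
and the last inequality is strict when $\beta>1$. Hence $E=\sup_pE_p$, and $E<2+D$ when $\beta>1$. Thm. 3 gives $\mathcal R_n\ge c_pn^{-1/E_p}$ for every $p\ge1$. There are two cases.

- If $q'(0)>0$, that is, $(2-\beta)D<2\beta-1$, then $\beta>1$ and the supremum is attained and exceeds $E_\infty$. Thm. 2(b) with $E'=E$ gives $\mathcal R_n\asymp n^{-1/E}$.
- If $q'(0)\le0$, then $E=E_\infty$. Letting $p\to\infty$ gives the lower bound $n^{-1/E-o(1)}$. For the upper bound, use Thm. 2(a) when $\beta=1$, and let $E'\downarrow E$ in Thm. 2(b) when $\beta>1$. ∎

**Cor. 1 and Cor. 2 Proof.** For $\beta=1$ we have $E_\infty=2+D$, so $E=2+D$. The hard instances have differentiable $F$, and the order is exact at $D=1$. This proves Cor. 1(a). For (b), note that $E_2>1+D/4\ge3$ when $D\ge8$. Part (c) follows from the two cases in the preceding proof.

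For Cor. 2, the difference $E_p-E_{p+1}$ has the sign of
$$
2\beta-1-D\Big[2-\beta+(\beta-1)\Big(\frac1p+\frac1{p+1}\Big)\Big].
$$
Thus $E_p\ge E_{p+1}$ exactly when $D\le D_p$. The numbers $D_p$ increase strictly as long as they are finite, and they are all finite when $1<\beta\le2$. The first and last cases of the corollary were established above. ∎

**Prop. 2 Proof.** The lower bounds use $f=1$ and $\pi=1/2$, so they still apply. For the upper bounds, we check the proof of Thm. 2 with $E'\ge E$.

*Case (a).* Estimate $f$ and $\pi$ on a separate fold, and clip the estimates to the known bounds. Standard local polynomial estimates have uniform error $O((\log n/n)^{\nu/(2\nu+d)})=O(n^{-1/E})$ with probability $1-O(1/n)$. Condition on this event, and use the estimates in place of $f$ and $\pi$.

The mean of each $\hat S^i_\ell$ changes uniformly by $O(\varepsilon)$. Since $\ell^s\ge\varepsilon$ on $\mathcal L$, the bounds (5)–(8) persist. By (6), the mean of $\hat\theta_1$ changes by $O(\varepsilon)$. The summed integrands in steps 4 and 5 of Alg. 1 have bounded conditional means, so integrating against $\hat f$ adds a bias of $O(\varepsilon)$. The variance bounds are unchanged because $\hat f\le L^2f$. The same substitution adds $O(n^{-1/E})$ to the risk bound for the plug-in estimator.

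*Case (b).* Define $\hat S^i_\ell$ by polynomial least squares on each dyadic cube. For $\ell\in\mathcal L$ we have $n\ell^d\ge n^{1-D/E'}$, a positive power of $n$. With probability $1-O(1/n)$, every cube therefore contains of order $n\ell^d$ points, and every rescaled Gram matrix has eigenvalues bounded above and away from zero.

Condition on such covariates in folds $0,\dots,K$. The fits reproduce polynomials and have weights $O(1/(n\ell^d))$, so (5) holds. Hoeffding's inequality gives the pilot bound, and (6)–(8) follow. The statistic $\hat\theta_1$ does not use $f$.

Replace each integral against $f$ by an average over fresh covariates, of order $n$ in number. For the term of order zero, this adds variance $O(1/n)$. For one tuple, it adds variance at most
$$
\frac Cn\,b^{1-2p}\prod_{i=1}^p\Big(a_i^2+\frac1{n\ell_i^d}\Big).
$$
Expand the product. Since $1/n\le\min_i\ell_i^d$, each term indexed by a nonempty $I$ obeys the bound already used for $V_I$. The remaining term is $CB^2/(nb)\le C/n$, and its total contribution to the error is $O(n^{-1/2}\log^Kn)=o(\varepsilon)$. For the plug-in estimator, the same two replacements add only $O(n^{-1/2})$.

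*Uniform loss.* The proof of Thm. 2 applies at every threshold $u$ with $|u-t|\le1/(2L)$, with uniform constants. Split the data into $C\log n$ parts. At each point of a grid of mesh $1/n$, take the median of the estimates from these parts. Markov's and Hoeffding's inequalities and a union bound give error $n^{-1/E+o(1)}$ at all grid points with probability $1-O(1/n)$. Since $F$ is Lipschitz on $J$, the bound extends to the whole interval. The lower bound follows from the lower bound at $u=t$. ∎
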